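# CORRELATION-AWARE SUPPORT RECOVERY FOR GAUSSIAN SOURCES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathbf y[l]=\mathbf A\mathbf x_s[l]$, $1\le l\le L$, where $\mathbf A$ has unit-norm columns and coherence $\mu_A$, and the sources are i.i.d. zero-mean Gaussian vectors with diagonal covariance and a common support of size $D$. Pal and Vaidyanathan showed that if $D<\frac12(1+1/\mu_A^2)$ and the penalty $h>0$ is below an explicit bound, then a nonnegative LASSO on the sample correlation matrix finds the support, with failure probability exponentially small in $L$. We give a short, self-contained proof. It checks the sign of the gradient on the faces of one cube and applies one chi-square tail bound. No matrix is inverted, and no cross correlation between sources is estimated. The proof needs only the weaker conditions $D<1/\mu_A^2$ and $0<h<\sigma_{\min}^2$, where $\sigma_{\min}^2$ is the least variance on the support. Examples show that equality cannot be allowed in either upper bound.

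***Index Terms*** — Nonnegative LASSO, Joint Sparsity, Coherence, Khatri-Rao Product, Multiple Measurement Vector (MMV).

## 1. INTRODUCTION

When jointly sparse sources are uncorrelated, their support is that of their vector of variances, and it can be sought in the correlation matrix of the measurements. Pal and Vaidyanathan developed this approach in [1, 2, 3]. The main theorem of [1] states that, for Gaussian sources and under a coherence condition, a nonnegative LASSO succeeds with probability greater than $1-\alpha\gamma^{-L}$ for some $\gamma>1$. Its proof uses four lemmas:

- a deterministic recovery criterion, imported from [2] and based on the methods of [4, 5];
- an imported tail bound for products of Gaussians;
- an entrywise bound on the cross-correlation error;
- a lower tail bound for the sample variances.

A further inequality, adapted from [2], combines the resulting events.

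In this paper we prove the theorem from two short lemmas, both proved in full. The key fact is that the Gram matrix of this LASSO has *nonnegative* entries. As a result, one two-sided estimate of the gradient traps the solution in a cube having the true variance vector as a corner. That estimate excludes both missed and false indices, and it also leads to uniqueness. The randomness in each coordinate of the gradient is a single scaled chi-square variable, so the cross correlations need no separate treatment.

The closest general results on the nonnegative LASSO are those of Slawski and Hein [6] and of Itoh, Duarte and Parente [7]. As in [4, 5], they solve the problem restricted to the true support and then certify that solution globally. We keep this standard plan. Their exact-support criteria, however, involve the inverse of the restricted Gram matrix. To use them here one must show that the inverse exists, bound it through the coherence, and carry the sampling error through it on and off the support. The cube replaces all of these steps.

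Two other ideas are borrowed. Opposite signs on opposite faces of a cube are familiar from the Poincaré–Miranda theorem [8], although we need only the existence of a minimum on a compact set. The averaged squared correlations in our gradient are the statistics used by thresholding methods [9, 10]. Exponential error bounds for a different estimator, sparse Bayesian learning, are given in [11].

*Notations:* The $j$th entry of a vector $\mathbf r$ is $r_j$, and $\mathbf r\succeq\mathbf 0$ means that all entries are nonnegative. We write $\partial_jF$ for the $j$th partial derivative of $F$. The Khatri-Rao product $\mathbf A\odot\mathbf A$ has columns $\mathbf a_j\otimes\mathbf a_j$, where $\mathbf a_j$ is the $j$th column of $\mathbf A$.

## 2. REVIEW OF THE MODEL AND THE LASSO

Fix $\mathbf A\in\mathbb R^{M\times N}$ and a set $S_0\subseteq\{1,\dots,N\}$ of size $D\ge1$. The measurements are

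$$\mathbf y[l]=\mathbf A\mathbf x_s[l],\qquad 1\le l\le L. \tag{1}$$

The setting of [1] is as follows.

**A1** The vectors $\mathbf x_s[l]$ are i.i.d. $\mathcal N(\mathbf 0,\operatorname{diag}(\mathbf p))$, where $p_j=\sigma_j^2>0$ for $j\in S_0$ and $p_j=0$ otherwise.

**A2** $N>M^2$.

**A3** The columns of $\mathbf A$ have unit Euclidean norm.

We will not need (A2). The normalization (A3) is implicit in [1]: the theorem is false without a normalization, as Example 1 shows. Let $\sigma_{\min}^2$ and $\sigma_{\max}^2$ be the least and greatest variances on $S_0$.

Put $\hat{\mathbf R}=\frac1L\sum_l\mathbf y[l]\mathbf y[l]^T$. The LASSO of [1] is

$$\min_{\mathbf r\succeq\mathbf 0}F(\mathbf r),\qquad F(\mathbf r)\triangleq\frac12\big\|(\mathbf A\odot\mathbf A)\mathbf r-\operatorname{vec}\hat{\mathbf R}\big\|_2^2+h\sum_{j=1}^Nr_j. \tag{2}$$

Here $F$ is a convex quadratic on all of $\mathbb R^N$, and its last term equals $h\|\mathbf r\|_1$ on the feasible set. Let $\mathcal P_s$ be the probability that (2) has a unique solution and that this solution has support $S_0$.

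**Coherence and the Gradient:** Let $\mu_A=\max_{j\ne k}|\mathbf a_j^T\mathbf a_k|$. The Gram matrix of $\mathbf A\odot\mathbf A$ has entries $G_{jk}=(\mathbf a_j^T\mathbf a_k)^2$, so

$$G_{jj}=1,\qquad 0\le G_{jk}\le\mu_A^2\quad(j\ne k). \tag{3}$$

Define

$$\hat q_j\triangleq(\mathbf a_j\otimes\mathbf a_j)^T\operatorname{vec}\hat{\mathbf R}=\frac1L\sum_{l=1}^L(\mathbf a_j^T\mathbf y[l])^2,\qquad q_j\triangleq\mathbb E\,\hat q_j=\sum_kG_{jk}p_k. \tag{4}$$

Differentiation gives $\partial_jF(\mathbf r)=h-\hat q_j+\sum_kG_{jk}r_k$. At $\mathbf r=\mathbf p-\mathbf d$ this reads

$$\partial_jF(\mathbf p-\mathbf d)=(h+q_j-\hat q_j)-\sum_{k\ne j}G_{jk}d_k-d_j. \tag{5}$$

## 3. ANALYSIS OF THE LASSO

We work under the conditions

$$\rho\triangleq D\mu_A^2<1,\qquad 0<h<\sigma_{\min}^2, \tag{6}$$

and set

$$\varepsilon\triangleq\min\Big\{\sigma_{\min}^2-h,\ \frac{1-\rho}{1+\rho}\,h\Big\}>0. \tag{7}$$

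The first lemma is deterministic.

**Lemma 1.** *Assume (A3) and (6). If $|\hat q_j-q_j|<\varepsilon$ for all $j$, then (2) has a unique solution, and its support is $S_0$.*

*Proof.* Put $\tau=h+\varepsilon$. By (7), $\tau\le\sigma_{\min}^2$ and $\rho\tau\le h-\varepsilon$. Consider the $D$-dimensional cube

$$Q=\{\mathbf p-\mathbf d:\ 0\le d_j\le\tau\text{ for }j\in S_0,\ \ d_j=0\text{ for }j\notin S_0\}.$$

The term in parentheses on the right of (5) lies strictly between $\rho\tau$ and $\tau$. On $Q$, the sum in (5) lies in $[0,\rho\tau]$, by (3). Hence, everywhere on $Q$,

$$-d_j<\partial_jF(\mathbf p-\mathbf d)<\tau-d_j,\qquad 1\le j\le N. \tag{8}$$

Let $\mathbf r^*=\mathbf p-\mathbf d$ be any minimizer of $F$ on $Q$, and let $j\in S_0$. If $d_j=0$, then $\partial_jF(\mathbf r^*)>0$ by (8). If $d_j=\tau$, then $\partial_jF(\mathbf r^*)<0$. In either case, moving $r_j^*$ slightly into the cube would lower $F$. Therefore

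$$0<d_j<\tau\qquad\text{for all }j\in S_0. \tag{9}$$

It follows that $r_j^*>0$ and $\partial_jF(\mathbf r^*)=0$ for $j\in S_0$. For $j\notin S_0$ we have $r_j^*=d_j=0$, and (8) gives $\partial_jF(\mathbf r^*)>0$. By convexity, every $\mathbf r\succeq\mathbf 0$ satisfies

$$F(\mathbf r)\ge F(\mathbf r^*)+\sum_{j\notin S_0}r_j\,\partial_jF(\mathbf r^*).$$

Thus $\mathbf r^*$ solves (2), and every solution vanishes outside $S_0$.

If there were a second solution, the convex quadratic $F$ would be constant on the segment joining it to $\mathbf r^*$, and hence on the whole line through them. All points of this line vanish outside $S_0$, so the line meets a face $d_j\in\{0,\tau\}$ of $Q$ with $j\in S_0$. This gives a minimizer on $Q$ that violates (9). $\square$

### 3.1. A Concentration Inequality

The only tail estimate in the proof is the textbook Chernoff bound for a chi-square variable.

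**Lemma 2.** *Let $\xi_1,\dots,\xi_L$ be i.i.d. $\mathcal N(0,q)$, with $0\le q\le v$. For $0<t\le v$,*

$$\mathcal P\Big(\Big|\frac1L\sum_{l=1}^L\xi_l^2-q\Big|\ge t\Big)\le2\exp\Big(-\frac{Lt^2}{8v^2}\Big).$$

*Proof.* Let $|s|\le1/(4v)$ and $u=2sq$, so that $|u|\le\frac12$. Then

$$\log\mathbb E\,e^{s(\xi_l^2-q)}=-\frac{u+\log(1-u)}2=\sum_{k\ge2}\frac{u^k}{2k}\le\frac{u^2}2\le2s^2v^2.$$

Markov's inequality with $s=\pm t/(4v^2)$ bounds each tail by $\exp(2Ls^2v^2-L|s|t)=\exp(-Lt^2/(8v^2))$. $\square$

### 3.2. Probability of Support Recovery

The last assertion of the following theorem is Theorem 1 of [1].

**Theorem 1.** *Let the model (1) satisfy (A1) and (A3). If $D\mu_A^2<1$ and $0<h<\sigma_{\min}^2$, then for every $L\ge1$,*

$$\mathcal P_s>1-\alpha\gamma^{-L},\qquad \alpha=2N,\qquad\gamma=\exp\Big(\frac{\varepsilon^2}{32\sigma_{\max}^4}\Big)>1, \tag{10}$$

*with $\varepsilon$ as in (7). In particular, (10) holds whenever*

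$$D<\frac12\Big(1+\frac1{\mu_A^2}\Big),\qquad 0<h<\sigma_{\min}^2\frac{(1+\mu_A^2-\mu_A^2D)^2}{2(1+\mu_A^2)-3\mu_A^2D}. \tag{11}$$

*Proof.* For each $j$, the variables $\mathbf a_j^T\mathbf y[l]$, $1\le l\le L$, are i.i.d. $\mathcal N(0,q_j)$. Put $v=(1+\rho)\sigma_{\max}^2$. Then $q_j\le v$ by (3) and (4), and $\varepsilon\le v<2\sigma_{\max}^2$. Lemma 1, the union bound and Lemma 2 give

$$1-\mathcal P_s\le\sum_{j=1}^N\mathcal P(|\hat q_j-q_j|\ge\varepsilon)\le2Ne^{-L\varepsilon^2/(8v^2)}<\alpha\gamma^{-L}.$$

To see that (11) implies (6), put $\kappa=1+\mu_A^2-\mu_A^2D\le1$. The first condition in (11) says that $\rho<\kappa$, so $\rho<1$. The second then gives $0<h<\sigma_{\min}^2\kappa^2/(2\kappa-\rho)<\kappa\sigma_{\min}^2\le\sigma_{\min}^2$. $\square$

*Remark.* The statement in [1] leaves $\alpha$ unspecified, but the bound derived there has a prefactor independent of $N$. The same two lemmas give this as well. Let $\mathbf E=\hat{\mathbf R}-\mathbb E\hat{\mathbf R}$, and let $\mathbf u$ range over the $M^2$ unit vectors $\mathbf e_m$ and $(\mathbf e_m\pm\mathbf e_n)/\sqrt2$, $m<n$, formed from the standard basis. If $|\mathbf u^T\mathbf E\mathbf u|<\varepsilon/M$ for all of them, then by polarization every entry of $\mathbf E$ has modulus below $\varepsilon/M$. Hence

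$$|\hat q_j-q_j|=|\mathbf a_j^T\mathbf E\mathbf a_j|<\|\mathbf a_j\|_1^2\,\varepsilon/M\le\varepsilon\qquad\text{for all }j.$$

Each $\mathbf u^T\mathbf y[l]$ has variance at most $D\sigma_{\max}^2$. So, under the hypotheses of Theorem 1,

$$\mathcal P_s\ge1-2M^2\exp\Big(-\frac{L\varepsilon^2}{8M^2D^2\sigma_{\max}^4}\Big).$$

## 4. EXAMPLES

For $\mu_A=0.1$, condition (11) allows $D\le50$, and at $D=50$ it requires $h$ to be below about $0.5\,\sigma_{\min}^2$. Condition (6) allows $D\le99$ and any $0<h<\sigma_{\min}^2$. The examples below test the hypotheses of Theorem 1 and play no part in its proof.

**Example 1: a normalization is necessary.** Take any instance satisfying (A1)–(A3) and (11), and replace $\mathbf A$ by $c\mathbf A$ with $c>0$. The coherence in [1] is defined through normalized inner products, so (A1), (A2) and (11) still hold. The new objective has partial derivatives $h-c^4\hat q_j$ at the origin, where $\hat q_j$ refers to the original instance.

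Choose $c$ with $4c^4\sigma_{\max}^2\le h$. By Lemma 2 with $t=v=2\sigma_{\max}^2$, all these derivatives are positive with probability tending to one as $L\to\infty$. When they are, $\mathbf 0$ is the only solution. Hence $\mathcal P_s\to0$.

**Example 2: failure at $h=\sigma_{\min}^2$.** Assume (A1) and (A3), with $S_0=\{1\}$ and $h=\sigma_1^2$. Then $\hat q_j=G_{j1}\hat q_1\le\hat q_1$ for all $j$, so $\mathbf 0$ is the only solution whenever $\hat q_1<\sigma_1^2$. By the central limit theorem, the probability of this event tends to $1/2$.

**Example 3: failure at $D=1/\mu_A^2$.** Let $D\ge2$ be a power of two, and let $\mathbf H$ be a $D\times D$ orthogonal matrix with entries $\pm1/\sqrt D$, that is, a normalized Hadamard matrix.

For large $m$ there is an $m\times(m+D)^2$ matrix $\mathbf C$ with unit columns and coherence at most $1/\sqrt D$. Indeed, choose its entries independently and uniformly from $\{\pm1/\sqrt m\}$. By Hoeffding's inequality, a given pair of columns violates the bound with probability at most $2e^{-m/(2D)}$, and there are fewer than $(m+D)^4$ pairs. The matrix

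$$\mathbf A=\begin{bmatrix}\mathbf I_D&\mathbf H&\mathbf 0\\ \mathbf 0&\mathbf 0&\mathbf C\end{bmatrix}$$

has unit columns, $M=m+D$, $N=M^2+2D$ and $\mu_A^2=1/D$. Since $\mathbf H\mathbf H^T=\mathbf I_D$, unit-variance sources on the first $D$ columns produce the same measurement distribution as unit-variance sources on the next $D$. Whatever the value of $L$, no method recovers each of these two supports with probability above $1/2$.

## 5. CONCLUSION AND FUTURE WORK

For unit-norm columns and uncorrelated Gaussian sources, the recovery theorem of [1] follows from the gradient estimate (8) and a chi-square bound. The same argument proves uniqueness and covers the larger range $D<1/\mu_A^2$, $0<h<\sigma_{\min}^2$. We have not optimized the constant $\gamma$, and the exact error exponent of (2) is not determined here.
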